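\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title[Finite-Time Consensus with Memory]{Finite-Time Consensus for a Dense Set of Fading Memory Kernels, and a Sharp Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34K25, 45J05, 45M05, 93D50.}
\keywords{Fading memory, Dafermos condition, Consensus, Flocking, Finite-time convergence.}

\begin{document}

\begin{abstract}
We study how far the exponential consensus and flocking theorems of Pignotti and Wang for symmetric, all-to-all fading memory can be improved. Suppose that the kernels satisfy the Dafermos condition with constant $\delta$ and that their masses define a graph of algebraic connectivity $\rho$. We prove convergence at every exponential rate below $\min\{\rho,\delta/3\}$, and show that neither entry of the minimum can be multiplied by a factor larger than one. Particular kernels do much better. Every all-to-all family can be changed by $\varepsilon$ in $W^{2,1}$, keeping the Dafermos condition with a smaller constant, so that the pure memory models reach \emph{exact} consensus or velocity alignment from all bounded continuous histories by a common time $O(\log(1/\varepsilon))$. This order cannot be improved in general. On any connected graph carrying exponential kernels with distinct rates and generic amplitudes, it suffices to change the kernel of one pair. The pure memory models have no such common time if the kernels are all compactly supported, all completely monotone, or unequal multiples of one kernel. For the flocking model with instantaneous communication, kernels giving such a time exist if and only if the communication function is constant.
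\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Hegselmann--Krause model of opinion formation \cite{HK} and the Cucker--Smale model of flocking \cite{CS} describe how agreement arises from pairwise averaging of present states. Pignotti and Wang \cite{PW} recently let the agents react to their whole past, with a separate kernel $g_{ik}=g_{ki}$ for each pair. For $N\ge2$ agents in $\R^n$, and with $\psi_{ik}(t):=\psi(\|x_i(t)-x_k(t)\|)$, their systems are the following.

\medskip
\noindent\textbf{Models I and II (First Order):}
\[
\dot x_i(t)=\sum_{k=1}^N\psi_{ik}(t)(x_k-x_i)(t)+\sum_{k=1}^N\int_0^\infty g_{ik}(s)(x_k-x_i)(t-s)\,ds .
\]
\textbf{Models III and IV (Second Order):} $\dot x_i=v_i$ and
\[
\dot v_i(t)=\sum_{k=1}^N\psi_{ik}(t)(v_k-v_i)(t)+\sum_{k=1}^N\int_0^\infty g_{ik}(s)(v_k-v_i)(t-s)\,ds .
\]
Models I and III are the pure memory models, with $\psi\equiv0$. In Models II and IV the function $\psi$ is positive. The data are a bounded continuous history on $(-\infty,0]$ for $x$ in the first-order case, and such a history for $v$ together with $x(0)$ in the second-order case.

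It is proved in \cite{PW} that all four models converge exponentially if all pairs interact and $\mu_{ik}:=-g_{ik}'\ge0$ satisfies the Dafermos condition $\mu_{ik}'+\delta\mu_{ik}\le0$. This extends results for a single kernel \cite{CMP,CDP1}; a different flocking model with distributed delay is treated in \cite{HM}. We ask which exponent these hypotheses really guarantee, and whether they permit anything faster than exponential convergence.

For the first question, let $\rho$ be the algebraic connectivity of the weights $\int_0^\infty g_{ik}$. We obtain every exponent below $\min\{\rho,\delta/3\}$, and the coefficients $1$ and $1/3$ are optimal. In comparison, the exponent for the diameter in Model I that comes out of the proof in \cite{PW} is below $\delta/9$, and it degenerates with $\min g_{ik}(0)/\max g_{ik}(0)$.

The answer to the second question is our main result. Model I is linear and autonomous, its kernels are nonnegative, decreasing and convex, and it may remember an arbitrary infinite past. Nevertheless, for a \emph{dense} subset of the kernels allowed in \cite{PW}, all its solutions reach exact consensus by a common finite time and stay there. Two features of the setting of \cite{PW} turn out to be necessary for this. The memory must be infinite, and the shape of the kernel must depend on the pair unless all the kernels are equal.

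Known routes to finite-time agreement use non-Lipschitz couplings \cite{Cortes,HWZ,WX} or discrete time \cite{SH}. Linear systems can be brought to rest by time-varying delayed feedback \cite{Vegas,ZMC}, and finite-time extinction occurs for a wave equation with singular damping \cite{CC}. In viscoelasticity, the decay of the semigroup is compared with that of the kernel in \cite{CDP2}. That semigroup includes the history, whereas here only the present disagreement vanishes.

Closest to our construction is continuous-time deadbeat design \cite{MT,NSK}, from which we take the use of compactly supported impulse responses. We also borrow the B\'ezout identity of polynomial deadbeat design \cite{Kucera} and the Youla--Ku\v cera parametrization of its solutions. These methods impose no sign or shape on the feedback. Our task is to make the feedback a symmetric family of Dafermos kernels. The proofs have three ingredients.
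\begin{enumerate}
\item[(i)] \textbf{A partition of energy.} A slowly decaying oscillatory mode keeps at least two thirds of its energy in the history variable of Dafermos \cite{Daf}. That part is dissipated at rate at least $\delta$, which leads to the exponent $\delta/3$.
\item[(ii)] \textbf{Truncation of the resolvent.} We cut off the fundamental solution at a large time and solve for the kernels that generate it. They are symmetric, but their tails need not be convex or even positive.
\item[(iii)] \textbf{A convex renewal tail.} A further compactly supported correction of the fundamental solution adds to the kernels an infinite tail governed by a renewal equation. We make this tail convex and large enough to absorb the truncation error.
\end{enumerate}

Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} states the theorems. The rate is proved in Section \ref{sec:rate}, the finite-time kernels are constructed in Section \ref{sec:ft}, and the obstructions are proved in Section \ref{sec:obs}. Section \ref{sec:con} lists some remaining questions.

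\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.} We write $\R_+=[0,\infty)$ and
\[
X_{\max}(t):=\max_{i,k}\|x_i(t)-x_k(t)\|,\qquad V_{\max}(t):=\max_{i,k}\|v_i(t)-v_k(t)\|.
\]
Convolution is $(f*h)(t)=\int_0^tf(t-s)h(s)\,ds$, and $\hat f$ is the Laplace transform of $f$. We set $\|f\|_{2,1}:=\int_0^\infty(|f|+|f'|+|f''|)$, and for a family of kernels we take the maximum over all pairs.

Let $H:=\{\xi\in\R^N:\sum_i\xi_i=0\}$, and let $b_{ik}\in H$ be the difference of the $i$th and $k$th unit vectors. The Laplacian of real symmetric weights $w$ is
\[
L[w]:=\sum_{i<k}w_{ik}\,b_{ik}b_{ik}^T:H\to H .
\]
A symmetric operator on $H$, extended by zero on the constant vectors, is a symmetric matrix with zero row sums. Hence $w\mapsto L[w]$ is a linear bijection onto the symmetric operators on $H$. The constant weights $1/N$ give the identity.

\begin{assumption}[Communication Function]\label{as:psi}
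In Models II and IV, $\psi$ is globally Lipschitz, non-increasing and strictly positive on $\R_+$.
\end{assumption}

We call $g\in C^2(\R_+)$ \emph{$\delta$-admissible} if
\[
g(0)>0,\qquad g'\le0,\qquad \lim_{s\to\infty}g(s)=0,\qquad g''+\delta g'\ge0 .
\]

\begin{assumption}[Memory Kernels]\label{as:g}
There is $\delta>0$ such that each $g_{ik}=g_{ki}$, $i\ne k$, is either $\delta$-admissible or identically zero. The pairs with nonzero kernel form a connected graph.
\end{assumption}

A family satisfying Assumption \ref{as:g} is \emph{all-to-all} if this graph is complete. This is exactly the hypothesis of \cite{PW}. The proof of global well-posedness in \cite[Theorems 3.1 and 3.2]{PW} does not use completeness. We put
\[
G(s):=L[g(s)],\qquad \kappa_{ik}:=\int_0^\infty g_{ik},\qquad \rho:=\min\operatorname{spec}L[\kappa]>0 .
\]

\begin{remark}\label{rem:adm}
A $\delta$-admissible kernel is convex, satisfies $g'\le-\delta g$ and $|g|+|g'|=O(e^{-\delta s})$, and is admissible for every smaller $\delta$. Conversely, suppose that $g\in C^2(\R_+)$, $g''+\delta g'>0$ and $|g|+|g'|=o(e^{-\delta s})$. Then $e^{\delta s}g'$ increases strictly to $0$, so $g$ is $\delta$-admissible. The substitution $g\mapsto c^2g(c\,\cdot)$ speeds up Model I by the factor $c$, and multiplies $\delta$ and $\rho$ by $c$.
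\end{remark}

\begin{definition}
A first-order model reaches \textbf{consensus by time $T$} if every solution has $X_{\max}(t)=0$ for all $t\ge T$. A second-order model reaches \textbf{flocking by time $T$} if every solution has $V_{\max}(t)=0$ for all $t\ge T$. We speak of \textbf{finite-time} consensus or flocking when such a $T$, independent of the data, exists.
\end{definition}

Let $y(t)$ denote the deviation from the mean of $x(t)$ in the first-order models, and of $v(t)$ in the second-order models. Each Cartesian component of $y$ takes values in $H$ and solves
\begin{equation}\label{eq:y}
\dot y(t)+Ay(t)+\int_0^\infty G(s)y(t-s)\,ds=f(t)
\end{equation}
with $f=0$ and $A=A(t):=L[(\psi_{ik}(t))]$. If $\psi$ is constant, then $A=N\psi(0)I$.

For a constant symmetric $A\ge0$, define the \emph{resolvent} $S_A$ by
\[
S_A'+AS_A+G*S_A=0,\qquad S_A(0)=I .
\]
For large $\re z$ we have $\hat S_A=F_A^{-1}$, where $F_A(z):=zI+A+\hat G(z)$. Consequently $S_A$ is symmetric, and also $S_A'+S_AA+S_A*G=0$.

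\begin{lemma}[Resolvent Criterion]\label{lem:res}
Let $A\ge0$ be constant and symmetric. All solutions of \eqref{eq:y} with $f=0$ vanish on $[T,\infty)$ if and only if $S_A$ does. In that case, for continuous $f$ and every history,
\begin{equation}\label{eq:window}
y(t)=\int_{t-T}^tS_A(t-r)f(r)\,dr,\qquad t\ge T .
\end{equation}
\end{lemma}

\begin{proof}
Write $S=S_A$. Variation of constants gives
\begin{equation}\label{eq:voc}
y(t)=S(t)y(0)-\int_0^\infty\Big(\int_0^tS(s)G(t+r-s)\,ds\Big)y(-r)\,dr+(S*f)(t).
\end{equation}
Suppose that $S=0$ on $[T,\infty)$, and let $t\ge T$. The inner integral can be extended to $[0,t+r]$. It then equals
\[
(S*G)(t+r)=-S'(t+r)-S(t+r)A=0,
\]
which proves \eqref{eq:window}. Conversely, the solutions with $f=0$ and histories $y(-r)=(1-jr)_+\xi$ converge pointwise to $S(t)\xi$ as $j\to\infty$.
\end{proof}

\section{Description of Main Results}\label{sec:main}

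Assumptions \ref{as:psi} and \ref{as:g} are in force throughout. Every statement about Model I holds for the velocities in Model III, which obey the same equation.

\subsection{The Guaranteed Rate}

\begin{theorem}[Worst-Case Rate]\label{thm:rate}
Let $0<\gamma<\gamma_0:=\min\{\rho,\delta/3\}$.
\begin{enumerate}
\item[(i)] Every solution of Model I satisfies $X_{\max}(t)=O(e^{-\gamma t})$. For all-to-all kernels, the same bound holds for $X_{\max}$ in Model II and for $V_{\max}$ in Model IV.
\item[(ii)] Let $N\ge2$, $\delta>0$ and $c>1$. There are all-to-all $\delta$-admissible kernels with $\rho>\delta$ for which Model I has a solution with $X_{\max}(t)\ne O(e^{-c\delta t/3})$. There are also such kernels with $\rho<\delta/3$ and a solution with $X_{\max}(t)\ne O(e^{-c\rho t})$.
\end{enumerate}
\end{theorem}

\subsection{Finite-Time Consensus and Flocking}

\begin{theorem}[Density of Finite-Time Kernels]\label{thm:dense}
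Let $g$ be any all-to-all family. There are $C,\tilde\delta>0$ such that, for every $\varepsilon\in(0,\frac12)$, some all-to-all family $\tilde g$ of $\tilde\delta$-admissible kernels has the following properties:
\begin{enumerate}
\item[(i)] $\|\tilde g-g\|_{2,1}\le\varepsilon$;
\item[(ii)] with the kernels $\tilde g$, Model I reaches consensus and Model III reaches flocking by time $C\log(1/\varepsilon)$.
\end{enumerate}
The same holds for Models II and IV with a given constant $\psi$, where $C$, $\tilde\delta$ and $\tilde g$ now depend on $\psi$ as well.
\end{theorem}

For generic exponential kernels the graph may be sparse, and one weak link between any two agents brings the whole network to exact agreement.

\begin{theorem}[One Pair Suffices]\label{thm:one}
Fix a connected graph with $\nu$ edges and distinct numbers $\delta_1,\dots,\delta_\nu>0$. Give the $j$th edge the kernel $\lambda_je^{-\delta_js}$. For Lebesgue almost every $\lambda\in(0,\infty)^\nu$ and every pair $i\ne k$, adjacent or not, there is $C>0$ with the following property. For every $\varepsilon\in(0,\frac12)$ there is an admissible kernel $h$ with $\|h\|_{2,1}\le\varepsilon$ such that, after $h$ is added to $g_{ik}=g_{ki}$, Model I reaches consensus by time $C\log(1/\varepsilon)$.
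\end{theorem}

\subsection{Lower Bounds and Obstructions}

\begin{theorem}[Necessary Conditions]\label{thm:nec}
Suppose that Model I with kernels $g$ reaches consensus by time $T$.
\begin{enumerate}
\item[(i)] We have $T\ge2/\rho$.
\item[(ii)] Let $g^\sharp$ satisfy Assumption \ref{as:g}, and let $S^\sharp$ be its resolvent for $A=0$. Then $\sup_{t\ge T}\|S^\sharp(t)\|\le C\|g-g^\sharp\|_{2,1}$, where $C$ depends only on $g^\sharp$.
\item[(iii)] Some kernel satisfies $\int_0^\infty e^{\beta s}g_{ik}(s)\,ds=\infty$ for some $\beta>0$. In particular, it does not have compact support.
\item[(iv)] Some kernel is not completely monotone.
\item[(v)] If $g_{ik}=a_{ik}h$ for one admissible kernel $h$, then all $a_{ik}$, $i\ne k$, are equal.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
By (ii), the time in Theorem \ref{thm:dense} for Model I cannot be $o(\log(1/\varepsilon))$ unless the unperturbed resolvent already decays faster than every exponential. For example, if $g^\sharp_{ik}=e^{-s}$, then $S^\sharp$ solves $S''+S'+NS=0$. Every $\varepsilon$-perturbation of this family therefore needs $T\ge2\log(1/\varepsilon)-C$.

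The bound (i) is attained up to an absolute factor for every $N$ and $\rho$. To see this, fix one finite-time kernel $h$ for two agents and take $g_{ik}=\frac2Nc^2h(c\,\cdot)$. The product $T\rho$ is then independent of $N$ and $c$. This example also shows that the exceptional case in (v) occurs.
\end{remark}

\begin{theorem}[Effect of Instantaneous Communication]\label{thm:psi}
Fix $N\ge2$ and $\psi$.
\begin{enumerate}
\item[(i)] If Model I reaches finite-time consensus, then with the same kernels Model II does not, and Model IV does not reach finite-time flocking.
\item[(ii)] Kernels for which Model IV reaches finite-time flocking exist if and only if $\psi$ is constant.
\item[(iii)] Let $\tilde g$ and $T$ be kernels and a consensus time given by Theorem \ref{thm:dense} for the constant function $\psi(0)$. Then every solution of Model II with $\tilde g$ and $\psi$ satisfies $X_{\max}(t)\le C\exp(-c\,2^{t/T})$, with $C,c>0$ depending on the solution.
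\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Remark 3.2]{PW}, instantaneous communication is described as assisting alignment. It does add dissipation to the energy balance. Part (i) shows that it can nevertheless destroy finite-time alignment.
\end{remark}

\section{The Worst-Case Rate}\label{sec:rate}

\begin{lemma}[Characteristic Roots]\label{lem:third}
Let $A\ge0$ be symmetric. Then $F_A(z)$ is invertible for $\re z>-\gamma_0$, and $\|S_A(t)\|=O(e^{-\gamma t})$ for every $\gamma<\gamma_0$.
\end{lemma}

\begin{proof}
Suppose that $F_A(z)\xi=0$ for a complex unit vector $\xi$, where $z=-\beta+\ii\omega$ and $\beta<\gamma_0$. The scalar kernel $g:=\sum_{i<k}g_{ik}|\xi_i-\xi_k|^2$ is $\delta$-admissible, and $\int g\ge\rho$. With $a:=\langle A\xi,\xi\rangle\ge0$ we have
\begin{equation}\label{eq:char}
z+a+\hat g(z)=0 .
\end{equation}
The left side is positive for real $z>-\gamma_0$, so $\omega\ne0$. Put
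\[
\mu:=-g',\qquad \eta(s):=\frac{1-e^{-zs}}{z},\qquad M:=\int_0^\infty\mu|\eta|^2\,ds>0 .
\]
All integrals below converge, and the boundary terms vanish, because $2\beta<\delta$.

We have $\int\mu\eta=\hat g(z)=-z-a$ and $(|\eta|^2)'=2\re\eta+2\beta|\eta|^2$. Therefore
\[
\delta M\le-\int_0^\infty\mu'|\eta|^2=\int_0^\infty\mu\,(|\eta|^2)'=2(\beta-a)+2\beta M .
\]
Thus $(\delta-2\beta)M\le2\beta$. Since $\beta<\delta/3$, this gives $\beta>0$ and $M<2$.

We now show that $M\ge2$. The imaginary part of \eqref{eq:char} gives
\[
1=\int_0^\infty g(s)e^{\beta s}\,\frac{\sin\omega s}{\omega}\,ds\le\int_0^\infty s\,g(s)e^{\beta s}\,ds .
\]
Using $g'\le-\delta g$, we deduce
\[
\hat g(-2\beta)\ge\hat g(-\beta)=-\int_0^\infty s\,(ge^{\beta s})'\,ds\ge\delta-\beta>2\beta .
\]
Integrate the identity $|1-e^{-zs}|^2=2\re(1-e^{-zs})+e^{2\beta s}-1$ against $\mu$. By \eqref{eq:char},
\[
|z|^2M=2\re\big(z\hat g(z)\big)+2\beta\hat g(-2\beta)\ge2(\omega^2-\beta^2+a\beta)+4\beta^2\ge2|z|^2 .
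\]
This contradiction proves invertibility.

We use the following form of the Paley--Wiener theorem \cite[Chapter 3, Theorem 3.5]{GLS}. If $K\in L^1(\R_+)$ and $\det(zI+B+\hat K(z))\ne0$ for $\re z\ge0$, then the solution of $Y'+BY+K*Y=0$, $Y(0)=I$, is integrable. In that case $Y'$ is integrable too, so $Y$ is bounded. Apply this with $Y=e^{\gamma t}S_A$, $B=A-\gamma I$ and $K=e^{\gamma s}G$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}.}
(i) In Model I we have $A(t)=0$. In Models II and IV, the differences $x_i-x_k$ converge exponentially by \cite[Theorems 3.3 and 3.5]{PW}. In all cases, therefore, $A(t)\to A_\infty\ge0$ and $\|A(t)-A_\infty\|$ is integrable. Apply \eqref{eq:voc} with $A_\infty$ and $f=(A_\infty-A(t))y$. Lemma \ref{lem:third} and the bound $G=O(e^{-\delta s})$ yield
\[
e^{\gamma t}\|y(t)\|\le C+C\int_0^t\|A(r)-A_\infty\|\,e^{\gamma r}\|y(r)\|\,dr .
\]
Gr\"onwall's inequality proves (i).

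(ii) Take $g_{ik}=g/N$, so that $G=gI$. Let $z_0$ be a zero of $z+\hat g(z)$ with $\re z_0>-\delta$. For the history $(1-jr)_+\xi$ with $\xi\ne0$, we have
\[
(z+\hat g(z))\hat y(z)=(1-R_j(z))\xi,
\]
where $R_j$ is analytic for $\re z>-\delta$ and $R_j(z_0)\to0$ as $j\to\infty$. For large $j$, the transform $\hat y$ thus has a pole at $z_0$. So $y$ is not $O(e^{-\beta t})$ for any $\beta>-\re z_0$, and it remains to find suitable zeros.

Consider
\[
\Theta(z,\delta):=z^2+\frac1{2\pi}\int_0^{2\pi}e^{-\delta s}(1-e^{-zs})\,ds .
\]
At $(\ii,0)$ we have $\Theta=0$, $\partial_z\Theta=3\ii$ and $\partial_\delta\Theta=\ii-\pi$. Hence $\Theta(\cdot,\delta)$ has a zero near $\ii$ with real part $-\delta/3+O(\delta^2)$. Fix a small $\delta$ for which this real part exceeds $-\min\{c,2\}\delta/3$.

Let $m$ be smooth and non-increasing, equal to $1$ on $[0,2\pi]$ and to $0$ on $[2\pi+\epsilon,\infty)$. The kernel $g(s):=\frac1{2\pi}\int_s^\infty e^{-\delta r}m(r)\,dr$ is $\delta$-admissible, and its mass $\rho$ is close to $\pi$. As $\epsilon\to0$, the function $z(z+\hat g(z))$ tends to $\Theta(z,\delta)$ locally uniformly. Hurwitz's theorem gives the required zero, and the rescaling in Remark \ref{rem:adm} gives any prescribed $\delta$.

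For the second example take $g=\rho\delta e^{-\delta s}$. The zeros solve $z^2+\delta z+\rho\delta=0$, and one of them equals $-\rho(1+o(1))$ as $\rho\to0$. \qed

\section{Construction of Finite-Time Kernels}\label{sec:ft}

\subsection{A Convex Renewal Tail}
The following lemma produces an admissible kernel of infinite length from a compactly supported function $\phi$. The length of the support of $\phi$ is logarithmic in the size of the kernel.

\begin{lemma}[Renewal Lemma]\label{lem:ren}
Let $M,m,\gamma>0$ and $0<\sigma\le\min\{\gamma/20,\,m\gamma^2/(80M)\}$. For an integer $J$, put
\[
\theta:=2^{-J/4},\qquad \ell:=J/\sigma,\qquad \phi(s):=\theta\,(1-s/\ell)_+^J .
\]
There is $J_0=J_0(M,m,\gamma,\sigma)$ such that the following holds for $J\ge J_0$. If $p\in C^1(\R_+)$ satisfies $|p|+|p'|\le Me^{-\gamma s}$ and $\int_0^\infty p\ge m$, then the solution $u\in C^2(\R_+)$ of
\[
u=\phi+\phi*p*u
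\]
is positive, has $u(0)=\theta$ and $u'(0)=-\sigma\theta$, and satisfies
\begin{equation}\label{eq:cone}
\tfrac12\sigma u\le-u'\le9\sigma u,\qquad \tfrac12\sigma^2u\le u''\le65\sigma^2u .
\end{equation}
\end{lemma}

\begin{proof}
Constants depend only on $M,m,\gamma,\sigma$, and $J$ is taken large. With $w:=p*u$ we have $w(0)=0$, $w'=p(0)u+p'*u$, and
\begin{equation}\label{eq:uder}
\begin{gathered}
u=\phi+\phi*w,\qquad u'=\phi'+\phi'*w+\theta w,\\
u''=\phi''+\phi''*w+\theta(w'-\sigma w).
\end{gathered}
\end{equation}
Set $\Omega(t):=8^{-J}u((t-\ell)_+)$. The inequalities
\begin{equation}\label{eq:boot}
u>0,\qquad -10\sigma u\le u'\le0,\qquad \Omega\le\theta u
\end{equation}
hold strictly at $t=0$. We assume them on $[0,t_*]$, and prove there both \eqref{eq:cone} and $\Omega\le\theta u/2$. Since \eqref{eq:boot} also gives $u\ge\theta e^{-10\sigma t}$, the lemma then follows by continuity.

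\smallskip
\noindent\textit{Step 1: The sign of $w$.}
For $0\le s\le t\le t_*$ we have $u(t)\le u(t-s)\le e^{10\sigma s}u(t)$. Hence $|w|+|w'|\le Cu\le C\theta$, and
\[
\Big|w(t)-u(t)\int_0^tp\Big|\le Mu(t)\int_0^\infty e^{-\gamma s}(e^{10\sigma s}-1)\,ds\le\frac{20M\sigma}{\gamma^2}u(t)\le\frac m4u(t).
\]
Choose $s_0>0$ with $Me^{-\gamma s_0}/\gamma\le m/4$. Then $w\ge mu/2$ on $[s_0,t_*]$. The negative part $w_-$ is therefore supported in $[0,s_0]$ and bounded by $C\theta$.

\smallskip
\noindent\textit{Step 2: The inequalities \eqref{eq:cone}.}
On $[0,7\ell/8]$,
\begin{equation}\label{eq:phi}
\sigma\phi\le-\phi'\le8\sigma\phi,\qquad \tfrac34\sigma^2\phi\le\phi''\le64\sigma^2\phi .
\end{equation}
Let $\phi_1:=\phi\,\mathbf 1_{[0,7\ell/8]}$ and $U:=\phi_1+\phi_1*w_+$. We estimate the parts of \eqref{eq:uder} that $U$ leaves out.

On $[7\ell/8,\ell]$, the functions $\phi,|\phi'|,\phi''$ are at most $C\theta8^{-J}$. Moreover $u((t-\ell)_+)=\theta$ for $t\le\ell$, and $|w|\le Cu((t-\ell)_+)$ on $[(t-\ell)_+,t]$. So this part of $\phi,\phi',\phi''$ contributes at most $C(1+\theta\ell)\Omega\le C\theta u$ to each formula in \eqref{eq:uder}.

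Next, $-\phi'\le16\sigma\phi$ on $[0,15\ell/16]$, and $s_0\le\ell/16$. Hence $\phi_1(t-r)\le C\phi(t)$ for $0\le r\le\min\{s_0,t\}$. It follows that
\[
\phi_1*w_-\le C\theta\phi\le C\theta(U+\Omega).
\]
Finally, $\theta w$ and $\theta w'$ are $O(\theta u)$. By \eqref{eq:phi}, and up to errors $O(\theta U+\theta u)$, we obtain
\[
u=U,\qquad \sigma U\le-u'\le8\sigma U,\qquad \tfrac34\sigma^2U\le u''\le64\sigma^2U .
\]
Thus $u=(1+O(\theta))U$, and \eqref{eq:cone} follows.

\smallskip
\noindent\textit{Step 3: The bound on $\Omega$.}
We claim that
\begin{equation}\label{eq:half}
u(t)\ge c\,\theta2^{-J}u\big((t-\ell/2)_+\big).
\end{equation}
If $t\le\ell/2+s_0$, this follows from $U(t)\ge\phi(\ell/2+s_0)\ge c\theta2^{-J}$ and $u\le1$. Otherwise, restrict the integral $\int_0^t\phi_1(t-r)w_+(r)\,dr$ to $r\in[t-\ell/2,t-\ell/2+1]$. There $\phi_1(t-r)\ge\theta2^{-J}$ and $w(r)\ge\frac m2e^{-10\sigma}u(t-\ell/2)$, which proves \eqref{eq:half}. Applying \eqref{eq:half} twice and using $2^{-J}=\theta^4$, we get
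\[
\Omega\le c^{-2}\theta^{-2}2^{-J}u=c^{-2}\theta^2u\le\tfrac12\theta u. \qedhere
\]
\end{proof}

With $\tilde\delta:=\sigma/36$, the lemma gives $\hat u=\hat\phi/(1-\hat p\hat\phi)$ and
\begin{equation}\label{eq:u}
\theta e^{-9\sigma s}\le u(s)\le\theta e^{-\sigma s/2},\qquad \tfrac14\sigma^2u\le u''+\tilde\delta u'\le65\sigma^2u .
\end{equation}

Both constructions use the following conventions. The integer $J$ is large, and all constants are independent of it. Define $\tau$ by $e^{-\gamma\tau}=\theta^2$, so that $\tau+\ell=O(J)$. Let $\chi$ be a translate of a fixed smooth function with values in $[0,1]$, such that $\chi=1$ on $[0,\tau]$ and $\chi=0$ on $[\tau+1,\infty)$.

Call a function \emph{remote} if it vanishes on $[0,\tau]$ and is bounded by $Ce^{-2\gamma s}$. A remote function $B$ satisfies
\begin{equation}\label{eq:remote}
\sup_{s\ge0}e^{\gamma s}\|B(s)\|+\int_0^\infty e^{\gamma s}\|B(s)\|\,ds\le C\theta^2 .
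\end{equation}
We also use the elementary fact that, for continuous functions with $Y=K+B*Y$,
\begin{equation}\label{eq:absorb}
\int_0^\infty e^{\beta s}\|B\|\le\tfrac12\quad\Longrightarrow\quad \sup_se^{\beta s}\|Y\|\le2\sup_se^{\beta s}\|K\| .
\end{equation}
Identities between transforms are understood for large $\re z$.

\subsection{All-to-All Networks}\mbox{}

\smallskip
\noindent\textbf{Proof of Theorem \ref{thm:dense}.}
Let $a=0$ for the pure memory models, and $a=N\psi(0)$ for constant $\psi$. By Lemma \ref{lem:res}, we need kernels whose resolvent for $A=aI$ has compact support. Fix $\gamma>0$ with $3\gamma<\gamma_0$.

\smallskip
\noindent\textit{Step 1: Strict convexity.}
Put $g^\circ_{ik}:=g_{ik}+\sqrt\theta\,e^{-\delta s}$, and let $G^\circ,F^\circ,S^\circ$ be the corresponding objects. With $S=S_{aI}$,
\[
S^\circ=S-N\sqrt\theta\,(S*e^{-\delta\,\cdot})*S^\circ .
\]
Lemma \ref{lem:third} gives $S=O(e^{-3\gamma s})$, so \eqref{eq:absorb} gives $\|S^\circ\|\le Ce^{-2\gamma s}$. Differentiate the equation of $S^\circ$ three times, using $(G^\circ*Y)'=G^\circ Y(0)+G^\circ*Y'$. We find that $S^\circ\in C^4$, that its derivatives up to order three are $O(e^{-2\gamma s})$, and that
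\[
(S^\circ)^{(4)}+(G^\circ)''=O(e^{-2\gamma s}).
\]

\smallskip
\noindent\textit{Step 2: Truncation.}
Define
\[
R:=(1-\chi)S^\circ,\qquad B:=R'+aR+G^\circ*R,\qquad K:=B'+aB+B*G^\circ,
\]
and let $D$ solve $D=K+B*D$. Convolution with $G^\circ$ preserves remote functions, and derivatives of the convolutions can be placed on $R$ and $B$. By Step 1, the functions
\[
B,\quad B',\quad B'',\quad K,\quad K',\quad K''+(1-\chi)(G^\circ)''
\]
are remote. Since $\hat B=F^\circ\hat R$ and $\hat K=\hat BF^\circ$, we have
\begin{equation}\label{eq:trunc}
F^\circ+\hat D=(I-\hat B)^{-1}F^\circ=\big(\widehat{\chi S^\circ}\big)^{-1}.
\end{equation}
The right side is symmetric. So $D$ is symmetric, and $D=L[d]$ for a unique symmetric family $d$. We have $D^{(l)}=K^{(l)}+B^{(l)}*D$ for $l\le2$. Together with \eqref{eq:remote} and \eqref{eq:absorb}, this gives
\begin{equation}\label{eq:d}
|d_{ik}|+|d_{ik}'|+\big|d_{ik}''+(1-\chi)(g^\circ_{ik})''\big|\le C\theta^2e^{-\gamma s}.
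\end{equation}

\smallskip
\noindent\textit{Step 3: The new kernels.}
Let $\kappa_0:=\min_{i\ne k}\kappa_{ik}>0$. By dilating a bump function, choose $\Lambda>0$ and $p\in C_c^\infty((0,\Lambda))$ with
\[
p\ge0,\qquad \int p=1,\qquad \int|p'|\le\kappa_0/2000 .
\]
Apply Lemma \ref{lem:ren} to $p$, with $\sigma$ so small that also $e^{9\sigma\Lambda}\le2$. Neither $p$ nor $\sigma$ depends on $J$. Set
\[
\tilde S:=\chi S^\circ-(\chi S^\circ)*p*\phi .
\]
This function vanishes on $[T,\infty)$, where $T:=\tau+1+\Lambda+\ell=O(J)$.

Since $(1-\hat p\hat\phi)^{-1}=1+\hat p\hat u$, the inverse of the transform of $\tilde S$ is $(F^\circ+\hat D)(1+\hat p\hat u)$, by \eqref{eq:trunc}. As $I=L[1/N]$, it follows that $\tilde S$ is the resolvent of the symmetric kernels
\[
\tilde g_{ik}:=g^\circ_{ik}+d_{ik}+h_{ik},
\]
where
\[
h_{ik}:=q_{ik}*u,\qquad q_{ik}:=\frac{p'+ap}{N}+p*(g^\circ_{ik}+d_{ik}).
\]

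\smallskip
\noindent\textit{Step 4: Admissibility.}
Fix a pair and omit its indices. We have $|q|+|q'|\le Ce^{-\gamma s}$ and
\[
h'=\theta q+q*u',\qquad h''=\theta(q'-\sigma q)+q*u'' .
\]
Writing $u_*:=u''+\tilde\delta u'$, we obtain
\begin{equation}\label{eq:h}
|h|+|h'|+|h''|\le C\theta e^{-\sigma s/2},\qquad h''+\tilde\delta h'\ge q*u_*-C\theta e^{-\gamma s}.
\end{equation}
Now $q\ge p*g-|p'|-p*|d|$, and
\[
\int_0^\infty(|p'|+p*|d|)\,e^{9\sigma s}\,ds\le\frac{\kappa_0}{1000}+C\theta^2 .
\]
Choose $s_1$ with $\int_0^{s_1}p*g\ge\kappa_0/2$. We use \eqref{eq:u} and $u(s)\le u(s-r)\le e^{9\sigma r}u(s)$ to get, for $s\ge s_1$,
\[
(q*u_*)(s)\ge\sigma^2u(s)\Big(\frac{\kappa_0}{8}-\frac{65\kappa_0}{1000}-C\theta^2\Big)\ge\frac{\kappa_0\sigma^2}{20}\,\theta e^{-9\sigma s}.
\]
Since $9\sigma<\gamma$, there is $s_2$, independent of $J$, such that
\begin{equation}\label{eq:h2}
h''+\tilde\delta h'\ge-C\theta\ \text{ on }[0,s_2],\qquad h''+\tilde\delta h'\ge\theta e^{-\gamma s}\ \text{ on }[s_2,\infty).
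\end{equation}

On the other hand, $g''+\tilde\delta g'\ge0$ and $(1-\chi)(g^\circ)'$ is remote. Hence \eqref{eq:d} gives
\begin{equation}\label{eq:gd}
(g^\circ+d)''+\tilde\delta(g^\circ+d)'\ge\chi\sqrt\theta\,\delta(\delta-\tilde\delta)e^{-\delta s}-C\theta^2e^{-\gamma s}.
\end{equation}
For large $J$ we have $\chi=1$ on $[0,s_2]$. The sum of \eqref{eq:h2} and \eqref{eq:gd} then shows that $\tilde g''+\tilde\delta\tilde g'>0$ on $\R_+$. Also $|\tilde g|+|\tilde g'|=O(e^{-\sigma s/2})$. By Remark \ref{rem:adm}, $\tilde g$ is $\tilde\delta$-admissible.

\smallskip
\noindent\textit{Step 5: The size of the perturbation.}
We have $\int_\tau^\infty(g^\circ)''=|(g^\circ)'(\tau)|\le C\theta^2$. With \eqref{eq:d} and \eqref{eq:h}, this yields
\[
\|\tilde g-g\|_{2,1}\le C\sqrt\theta=C2^{-J/8}.
\]
A choice of $J$ of order $\log(1/\varepsilon)$ completes the proof. \qed

\subsection{Changing a Single Kernel}\mbox{}

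\smallskip
\noindent\textbf{Proof of Theorem \ref{thm:one}.}
Let $b_1,\dots,b_\nu$ be the vectors of the edges, and let $b_0:=b_{ik}$. Put
\[
F(z):=zI+\sum_{j=1}^\nu\frac{\lambda_j}{z+\delta_j}b_jb_j^T,\qquad \Pi(z):=\prod_{j=1}^\nu(z+\delta_j).
\]
Every minor of a matrix is affine in the coefficient of a rank-one summand. Therefore
\[
\Pi\det(F+\zeta_0b_0b_0^T)=P+\zeta_0Q,\qquad \Pi\operatorname{adj}(F+\zeta_0b_0b_0^T)=W_0+\zeta_0W_1,
\]
where $P,Q$ are real polynomials in $z$ and $W_0,W_1$ are polynomial matrices. Since $Q/P=b_0^TF^{-1}b_0$, we have $\deg Q<\deg P$ and $Q(0)/P(0)>0$. By Lemma \ref{lem:third}, all zeros of $P$ have negative real part.

\smallskip
\noindent\textit{Step 1: $P$ and $Q$ are coprime for almost every $\lambda$.}
For $\zeta=(\zeta_1,\dots,\zeta_\nu)$, write
\[
\det\Big(I+\sum_{j=0}^\nu\zeta_jb_jb_j^T\Big)=\Delta(\zeta)+\zeta_0\Delta_0(\zeta).
\]
We claim that $\Delta$ is irreducible over $\C$. It has degree exactly one in each variable, so a nontrivial factorization would split the edges into two nonempty classes. By connectivity, two edges $j,l$ from different classes share a vertex. Setting the other variables to zero, we would factor $1+2\zeta_j+2\zeta_l+3\zeta_j\zeta_l$ as $(1+2\zeta_j)(1+2\zeta_l)$, which is false.

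Connectivity also gives $\deg\Delta=N-1$, whereas $\deg\Delta_0\le N-2$ and $\Delta_0(0)=2$. Thus $\Delta$ does not divide $\Delta_0$. The set $Z:=\{\Delta=\Delta_0=0\}\subset\C^\nu$ is therefore empty or of dimension at most $\nu-2$.

With $\zeta_j=\lambda_j/(z(z+\delta_j))$ we have $P=z^{N-1}\Pi\Delta(\zeta)$ and $Q=z^{N-2}\Pi\Delta_0(\zeta)$. If $P$ and $Q$ have a common zero with $z\Pi(z)\ne0$, then $\lambda$ lies in the image of the polynomial map
\[
Z\times\C\ni(\zeta,z)\longmapsto\big(z(z+\delta_j)\zeta_j\big)_{j=1}^\nu .
\]
This image is contained in a proper algebraic subset of $\C^\nu$, whose real points form a null set. As for the remaining values of $z$, we know that $P(0)\ne0$. Also $P(-\delta_j)$ is a nonzero polynomial in $\lambda$, because its monomial $\lambda_j$ has coefficient $2(-\delta_j)^{N-2}\prod_{l\ne j}(\delta_l-\delta_j)\ne0$. So $P$ and $Q$ are coprime outside a null set.

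\smallskip
\noindent\textit{Step 2: Truncation.}
Fix such a $\lambda$, and real polynomials $\alpha,\beta$ with $\alpha P+\beta Q=1$. Choose $\gamma>0$ so that all zeros of $P$ satisfy $\re z<-2\gamma$. Let $r$ be the exponential polynomial with $\hat r=1/P$, and put $R:=(1-\chi)r$. Each derivative of $R$ is remote, and $P(d/ds)R$ is supported in $[\tau,\tau+1]$. Hence
\[
X_0:=\beta P\hat R,\qquad Y_0:=\widehat{\chi r}+\alpha P\hat R=\frac1P-\beta Q\hat R
\]
are transforms of functions supported in $[0,\tau+1]$. They satisfy $PY_0+QX_0=1$.

The products $PX_0$ and $QX_0$ are transforms of remote functions with remote derivatives. As in the proof of \eqref{eq:d}, it follows that
\[
\frac{X_0}{Y_0}=\frac{PX_0}{1-QX_0}=\hat d,\qquad |d|+|d'|+|d''|\le C\theta^2e^{-\gamma s}.
\]

\smallskip
\noindent\textit{Step 3: The new kernel.}
Define $p$ by $\hat p:=QY_0=Q/P-\beta Q^2\hat R$. For large $J$, it satisfies the hypotheses of Lemma \ref{lem:ren} with $m=Q(0)/(2P(0))$ and with $M$ independent of $J$. Fix $\sigma$ accordingly, take $u$ from the lemma, and put $h:=u+d$. By \eqref{eq:u},
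\[
h''+\tilde\delta h'\ge\tfrac14\sigma^2\theta e^{-9\sigma s}-C\theta^2e^{-\gamma s}>0,\qquad |h|+|h'|+|h''|\le C\theta e^{-\sigma s/2}.
\]
So $h$ is $\tilde\delta$-admissible, and $\|h\|_{2,1}\le C\theta$. Now set
\[
X:=X_0+PY_0^2\hat\phi,\qquad Y:=Y_0-QY_0^2\hat\phi=Y_0(1-\hat p\hat\phi).
\]
Then $PY+QX=1$ and $X/Y-X_0/Y_0=\hat\phi/(1-\hat p\hat\phi)=\hat u$. Thus $X/Y=\hat h$, and the new resolvent has the transform
\[
(F+\hat h\,b_0b_0^T)^{-1}=\frac{W_0+\hat hW_1}{P+\hat hQ}=YW_0+XW_1 .
\]
The right side is the transform of a distribution supported in $[0,2\tau+2+\ell]$. By uniqueness of the Laplace transform, the resolvent vanishes after this time, which is $O(J)$. Apply Lemma \ref{lem:res} with $J$ of order $\log(1/\varepsilon)$. \qed

\section{Obstructions to Finite-Time Convergence}\label{sec:obs}

If a resolvent $S$ has compact support, then $\hat S$ is entire of exponential type, and $z\hat S(z)\to I$ as $z\to+\infty$. By Hadamard's theorem, an entire function of exponential type without zeros has the form $e^{\alpha z+\beta}$. If such a function tends to $1$ as $z\to+\infty$, it is therefore identically $1$.

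\subsection{Pure Memory}\mbox{}

\smallskip
\noindent\textbf{Proof of Theorem \ref{thm:nec}.}
By Lemma \ref{lem:res}, $S:=S_0$ vanishes on $[T,\infty)$. Write $F:=F_0$.

(i) For real $\omega\ne0$,
\[
\re\hat g_{ik}(\ii\omega)=\omega^{-2}\int_0^\infty g_{ik}''(s)(1-\cos\omega s)\,ds\ge0 .
\]
So $F(\ii\omega)$ has nonnegative Hermitian part, and the same holds for its inverse $\hat S(\ii\omega)$. For a unit vector $\xi\in H$, the function $f(t):=\langle S(|t|)\xi,\xi\rangle$ thus has the nonnegative Fourier transform $2\re\langle\hat S(\ii\omega)\xi,\xi\rangle$. In particular $|f|\le f(0)=1$, and hence $\|S\|\le1$.

We now use the classical bound for compactly supported positive definite functions \cite{BK}. The $T$-periodization of $f$ is continuous, equals $1$ at the origin, and has nonnegative Fourier coefficients. By Fej\'er's theorem its mean is at most $1$, that is, $\int_\R f\le T$. If $L[\kappa]\xi=\rho\xi$, then $\int_\R f=2\langle\hat S(0)\xi,\xi\rangle=2/\rho$.

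(ii) We have $S-S^\sharp=-S^\sharp*(G-G^\sharp)*S$. Here $\|S\|\le1$, and $S^\sharp$ is integrable by Lemma \ref{lem:third}. Hence $\sup_t\|S-S^\sharp\|\le C\|g-g^\sharp\|_{2,1}$, and $S=0$ for $t\ge T$.

(iii) Otherwise $F$ is entire, and $F\hat S=I$ on $\C$. Then $\det\hat S$ has no zeros, so it equals $e^{\alpha z+\beta}$. This contradicts $z^{N-1}\det\hat S(z)\to1$.

(iv) Suppose that all kernels are completely monotone. By Bernstein's theorem, $\hat g_{ik}(z)=\int_{\R_+}(z+r)^{-1}\,dm_{ik}(r)$ for finite measures $m_{ik}$. So $\hat G$ extends analytically to $\C\setminus(-\infty,0]$, the identity $F\hat S=I$ persists there, and $\|\hat G(z)\|\le C/|\operatorname{Im}z|$. Thus $\hat S\to0$ along the four rays $\arg z=\pm\pi/4,\pm3\pi/4$. By the Phragm\'en--Lindel\"of principle, $\hat S$ is bounded on $\C$. Liouville's theorem gives $\hat S\equiv0$, which is impossible.

(v) Let $a_1,a_2>0$ be eigenvalues of $L[(a_{ik})]$. The functions $f_j:=1/(z+a_j\hat h)$ are entries of $\hat S$ in an eigenbasis, so they extend to entire functions of exponential type. The identity
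\[
a_2f_2/f_1=a_1+(a_2-a_1)zf_2
\]
and its counterpart with the indices exchanged show that $f_2/f_1$ and $f_1/f_2$ are both entire of exponential type. Thus $f_2/f_1$ has no zeros, and it tends to $1$ as $z\to+\infty$. Hence $f_1=f_2$ and $a_1=a_2$. So $L[(a_{ik})]$ is a multiple of $I$, which means that all $a_{ik}$ are equal. \qed

\subsection{Memory with Instantaneous Communication}\mbox{}

\smallskip
\noindent\textbf{Proof of Theorem \ref{thm:psi}.}

\noindent\textit{Step 1: A trace condition.}
Suppose that $S_A$ and $S_B$, for the same kernels, both have compact support. The identity
\[
\big(I+(B-A)\hat S_A\big)\big(I-(B-A)\hat S_B\big)=I
\]
holds for large $\re z$, hence on $\C$. So $\det(I+(B-A)\hat S_A)$ is entire of exponential type and has no zeros. It equals $1+\tr(B-A)/z+o(1/z)$ as $z\to+\infty$. It is therefore identically $1$, and $\tr A=\tr B$.

\smallskip
\noindent\textit{Step 2: Linearization.}
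Suppose that Model IV reaches flocking by time $T$. Fix $x(0)=x^0$, and multiply a given velocity history by $\epsilon\to0$. Since $\psi$ is bounded, Gr\"onwall's inequality bounds $v/\epsilon$ on compact time intervals. Hence, locally uniformly,
\[
A(t)\to A^0:=L\big[(\psi(\|x_i^0-x_k^0\|))\big].
\]
By Gr\"onwall's inequality again, $y/\epsilon$ converges to the solution of \eqref{eq:y} with $A=A^0$ and $f=0$. That solution must vanish on $[T,\infty)$. By Lemma \ref{lem:res}, $S_{A^0}$ has compact support for every $x^0$. In the same way, finite-time consensus in Model II forces $S_{aI}$ to have compact support, where $a:=N\psi(0)$.

\smallskip
\noindent\textit{Step 3: Conclusions.}
For $x^0=0$ we have $A^0=aI$, whose trace is positive. Comparison with $A=0$ in Step 1 proves (i).

If $\psi(r)<\psi(0)$ for some $r$, then moving one agent from the origin to distance $r$ strictly lowers $\tr A^0=2\sum_{i<k}\psi(\|x^0_i-x^0_k\|)$. Steps 1 and 2 then exclude finite-time flocking. For constant $\psi$, Theorem \ref{thm:dense} applies. This proves (ii).

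For (iii), write Model II as \eqref{eq:y} with $A=aI$ and $f=(aI-A(t))y$. As $\psi$ is Lipschitz, $\|f\|\le C\|y\|^2$. By \eqref{eq:window}, the numbers $m_j:=\sup_{t\ge jT}\|y(t)\|$ satisfy $m_{j+1}\le C_1m_j^2$. They tend to zero by Theorem \ref{thm:rate}. Choose $j_0$ with $C_1m_{j_0}\le e^{-1}$. Then $C_1m_j\le\exp(-2^{j-j_0})$ for all $j\ge j_0$, which proves (iii). \qed

\section{Conclusion}\label{sec:con}

The hypotheses of \cite{PW} guarantee every exponential rate below $\min\{\rho,\delta/3\}$, with optimal coefficients. Within the same class, a dense set of kernels makes the pure memory models agree exactly in finite time. A perturbation of size $\varepsilon$ achieves this in a time of order $\log(1/\varepsilon)$, and in general no sooner.

Three quantitative questions remain. We have not determined the exact worst-case exponent for each fixed ratio $\rho/\delta$. We do not know the infimum of $T\rho$ over all finite-time families, only that it is finite and at least $2$. Finally, our perturbations lower the Dafermos constant, and we have not determined how much of this loss is necessary.

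\end{document}
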